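# Fast Convolutions from Silent States

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expert hidden Markov model is a diagram that defines a prediction strategy, and its running time is proportional to its number of edges. For $k$ ordered experts, Koolen and de Rooij used silent states to draw the geometric drift kernel with $O(k)$ edges per round instead of $k^2$. We ask which other kernels have small diagrams. We show that every Gaussian kernel can be drawn *exactly* with $O(k\ln^4k)$ edges, uniformly in its mean and variance. We also show that $O(k(1+V)\ln^{7/2}k)$ edges suffice for any kernel whose logarithm has total variation $V$, and that this is optimal up to logarithmic factors. As a consequence, the number of edges required to compete with an arbitrary unimodal kernel, with regret at most one nat over $T$ rounds, is $k\min\{k,\ln T\}$ up to powers of $\ln k$. On the other hand, a fixed Gaussian needs $\Omega(k\ln k)$ edges, and an explicit log-concave kernel needs $\Omega(k^2)$. These last two bounds apply to all models with sublinear regret, including those with extra memory and time-dependent transitions.

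## I. Introduction

Drop a ball on a board of pegs and it lands under a bell curve. If the ball may be dropped in any of $k$ slots and must be able to reach any of $k$ bins, the usual board has on the order of $k^2$ pegs. A carpenter who is allowed to bias the pegs, and to connect them by tubes in any way she likes, might hope to get by with fewer. In this paper we find out how many she needs.

The question comes from sequential prediction. Koolen and de Rooij [1] describe strategies for combining experts under logarithmic loss by *expert hidden Markov models* (EHMMs). Such a model has productive states, which name the expert to be used in a given round, and silent states, which only pass probability mass along. The forward algorithm spends constant time on each edge, so well-placed silent states make a strategy fast.

One of their models concerns ordered experts, where a jump from expert $i$ to expert $j$ has probability $\kappa(j-i)$ for some kernel $\kappa$. The direct diagram has $k^2$ edges per round, and they offer two ways to save time. Any kernel can be handled by the Fast Fourier Transform [2], but this relies on cancellation and does not yield an EHMM. The geometric kernel $\kappa(\delta)\propto\alpha^{|\delta|}$ has an EHMM with $O(k)$ edges, because a geometric jump can be made one step at a time without remembering how far one has come.

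Is some such lack of memory necessary for a small diagram? The natural test case is Gaussian drift. Every square submatrix of its transition matrix is nonsingular, so there are no blocks of low rank to exploit.

Several lines of earlier work are relevant. Felzenszwalb, Huttenlocher and Kleinberg [3] speed up hidden Markov models with ordered states using box sums, which give approximations to Gaussian kernels. The fast Gauss transform [4] is approximate too, and uses signed expansions. Imbach and Moroz [5] evaluate polynomials with floating-point accuracy in quasi-linear time. This covers Gaussian convolution, but their procedure subtracts and adapts to its input, so it does not define a prior on expert sequences. Mohri and Yang [6] compress and approximate automata on expert sequences.

In circuit complexity, a network of silent states is a monotone linear circuit; see [7] for the Boolean theory and [8] for subtraction-free computation in general. The closest results on convolution are negative. Grinchuk [9] and Grinchuk and Sergeev [10] show that some Boolean circulant matrices require nearly quadratic size, the bound in [10] being $\Omega(k^2/\ln^5k)$. We know of no earlier exact construction with $o(k^2)$ edges for a Gaussian or a power law kernel.

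### A. Our Contribution

Our results are summarised below, where $V$ is the total variation of $\ln\kappa$.

| Kernel | Edges that suffice for an exact EHMM | Edges needed for sublinear regret |
|---|---|---|
| Gaussian, variance $\sigma^2$ | $O(k\ln^4k)$ | $\Omega(k\ln k/(1+\sigma))$ |
| Power law | $O(k\ln^{9/2}k)$ | |
| Variation $V\le k$ | $O(k(1+V)\ln^{7/2}k)$ | $\Omega(kV/\ln^5k)$ in the worst case |
| Log-concave, variation $V$ | $O(k\sqrt{1+V}\,\ln^3k)$ | |
| Doubly exponential tails | $k^2$ | $\Omega(k^2)$ |

The main result is the first upper bound (Theorem 8). It rests on the observation that Toom–Cook multiplication, with suitable positive evaluation points, breaks a Gaussian into smaller pieces that are again positive and almost Gaussian. The other upper bounds use silent states to run a Fourier transform. Combining the two sides of the table, we determine up to powers of $\ln k$ the cost of competing with unimodal kernels over a finite horizon (Theorem 14).

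### B. Overview

Section II reduces the design of diagrams to a problem about matrices. Section III contains the constructions and Section IV the lower bounds. Section V collects some further consequences.

## II. Kernels and Networks of Silent States

### A. Kernel Models and Regret

The experts are $0,\dots,k-1$, with $k\ge2$. A *kernel* is a nonnegative function $\kappa$ on the integers $|\delta|<k$. We assume that its support is an interval containing $0$. It defines the matrices

$$K(i,j)=\kappa(j-i),\qquad M(i,j)=K(i,j)/Z_i,\qquad\text{where } Z_i=\sum_jK(i,j).$$

The *kernel model* has the expert sequence prior $\pi(\xi^T)=k^{-1}\prod_{t<T}M(\xi_t,\xi_{t+1})$. In [1], mass that leaves the range of experts is dropped, which amounts to using $K$ in place of $M$. Our constructions serve both conventions.

We take EHMMs to be unrolled in time. Round $t$ is the graph leading from the productive states of time $t$ to those of time $t+1$, and we assume it is acyclic, so that the forward algorithm can process it in one pass. An EHMM has *$E$ edges per round* if each of these graphs has at most $E$ edges. The graphs may vary with $t$, and many productive states may carry the same expert.

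If expert $\xi$ predicts $P_{\xi,t}$ at time $t$, an EHMM $Q$ assigns the data probability $Q(x^T)=\sum_{\xi^T}Q(\xi^T)\prod_tP_{\xi_t,t}(x_t)$, and likewise for $\pi$. The worst-case regret of $Q$, over all expert predictions and data, is

$$R_T(Q):=\sup\ln\frac{\pi(x^T)}{Q(x^T)}=\max_{\xi^T:\,\pi(\xi^T)>0}\ln\frac{\pi(\xi^T)}{Q(\xi^T)}.\tag{1}$$

Here "$\le$" follows by comparing the mixtures term by term. Equality is attained when each expert $\xi$ always predicts outcome $\xi$ with certainty. We call $Q$ *exact* if its prior is $\pi$, and say that it has *sublinear regret* if $R_T(Q)=o(T)$ for fixed $k$.

### B. Networks

A *network* is a finite acyclic graph with nonnegative edge weights. It has designated sources, which have no incoming edges, and sinks, which have no outgoing edges. It *realises* the matrix $A$ if $A(i,j)$ is the sum, over all paths from source $i$ to sink $j$, of the product of the weights on the path. Let $e(A)$ be the least number of edges of a network realising $A$. A network is *stochastic* if the weights leaving each node other than a sink sum to one.

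**Lemma 1 (Network Calculus).** *We have $e(A+B)\le e(A)+e(B)$ and $e(AB)\le e(A)+e(B)$. The value $e(A)$ does not increase if rows or columns are permuted, deleted or multiplied by positive numbers, or if zero rows or columns are added.*

*Proof.* For the sum, identify the sources of the two networks, and also their sinks. For the product, identify the sinks of the first with the sources of the second. To multiply a row or column, multiply the weights at its source or sink. The other claims are immediate. ∎

We use this lemma without further mention. In particular, a matrix may be cut into submatrices that are realised separately. We refer to multiplication of rows and columns by positive numbers as *scaling*. The next lemma is the standard operation of weight pushing.

**Lemma 2 (Normalisation).** *The kernel model has an exact EHMM with $e(K)$ edges per round.*

*Proof.* Take a network for $K$ and remove everything that does not lie on a source–sink path of positive weight. Let $b(v)$ be the total weight of the paths from $v$ to the sinks, with $b=1$ at the sinks. Multiply the weight of each edge $u\to v$ by $b(v)/b(u)$. The network is now stochastic. The factors telescope along each path and $b(i)=Z_i$, so it realises $M$. Use one copy per round, with the inner nodes as silent states. ∎

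### C. Examples

**Example 1 (Uniform and Geometric Kernels).** The all-ones matrix is realised by one inner node and $2k$ edges. The parameter drift model of [1] realises the geometric kernel with two chains of inner nodes, one for each direction.

**Example 2 (Gaussian Kernels).** For a function $h$ on $\{0,\dots,2n-2\}$, write $H_n(h)$ for the matrix $(h(i+j))_{0\le i,j<n}$. Any $K$ takes this form when its rows are reversed. For $\kappa(\delta)=\exp(-(\delta-\nu)^2/(2\sigma^2))$ there is a second way. By expanding the squares, as in Bluestein's algorithm [11], we see that the three matrices

$$K,\qquad \big(e^{2cij}\big),\qquad\big(e^{c(i+j)^2}\big),\qquad\text{with } c=\frac1{2\sigma^2},\tag{2}$$

are equal up to scaling. The positive sign in the last exponent will be essential.

## III. Fast Kernels

### A. A Stochastic Fourier Transform

A signed computation can be made positive by adding a large enough constant to its output. This principle goes back to Turakainen [12] for automata, and Hrubeš [13] developed it for arithmetic circuits. We need a version that loses only a constant factor over a whole Fourier transform. To get it, we let the silent states carry a phase that is rounded at random.

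**Lemma 3 (Stochastic Fourier Transform).** *Let $N$ be the power of two with $2n\le N<4n$, and let $\omega=e^{2\pi\mathrm i/N}$. Suppose that $g(s)=\sum_{f\bmod N}\hat g(f)\omega^{fs}$ is real and that $\Gamma:=\sum_f|\hat g(f)|\le1/2$. Then*

$$e(H_n(1+g))=O\big(n\ln^{3/2}(2n)\big).$$

*Proof.* By Example 1 we may assume $\Gamma>0$. The radix-two Fourier transform [2] is a graph with $\log_2N$ layers of $2N$ edges, whose weights are complex numbers of modulus one. It has exactly one path from input $i$ to output $f$, and this path has weight $\omega^{if}$.

Take two copies, and join output $f$ of the first to input $f$ of the second by an edge of weight $\hat g(f)$, omitting it if $\hat g(f)=0$. For each remaining $f$ there is now one path from $i$ to $j$. It has weight $\hat g(f)\omega^{f(i+j)}$ and consists of $D=2\log_2N+1$ edges.

Put $R=\lceil\pi\sqrt D\rceil$, $\zeta=e^{2\pi\mathrm i/R}$ and $\rho=\cos(\pi/R)$. Then $\rho\ge1-1/(2D)$, so $\rho^D\ge1/2$. The convex hull of the powers of $\zeta$ contains the disc of radius $\rho$. Hence for every $z\ne0$ there is a distribution $p_z$ on the integers modulo $R$, supported on at most three points, such that

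$$\sum_dp_z(d)\,\zeta^d=\rho\,z/|z|.$$

Replace each node $v$ by nodes $(v,r)$ for $r\bmod R$. Replace each edge $u\to v$ of weight $z$ by edges $(u,r)\to(v,r+d)$ of weight $|z|\,p_z(d)$. The sources are the input nodes $(i,0)$ with $i<n$. For $j<n$, join each output node $(j,r)$ to a new sink $j$ by an edge of weight

$$\Gamma^{-1}+\rho^{-D}\operatorname{Re}\zeta^r\ \ge\ 2-2\ =\ 0.$$

Consider the paths that lie above the original path from $i$ through $f$ to $j$. Before the last edge their total weight is $|\hat g(f)|$, and their phase $r$ is distributed as a sum of $D$ independent increments. The mean of $\zeta^r$ is therefore $\rho^D\hat g(f)\omega^{f(i+j)}/|\hat g(f)|$. These paths thus contribute

$$|\hat g(f)|/\Gamma+\operatorname{Re}\big(\hat g(f)\omega^{f(i+j)}\big).$$

Summing over $f$ gives $1+g(i+j)$. The number of edges is $O(RND)$. ∎

Write $\operatorname{var}(\phi)=\sum_s|\phi(s+1)-\phi(s)|$, and put $\eta_n=1/(8+4\ln 2n)$.

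**Corollary 4 (Flat Blocks).** *Let $h>0$. If $\operatorname{var}(\ln h-\psi)\le\eta_n$ for some affine function $\psi$, then $e(H_n(h))=O(n\ln^{3/2}(2n))$.*

*Proof.* Dividing $h$ by the exponential of an affine function scales $H_n(h)$, so we may assume that $\psi=0$ and $h(0)=1$. Let $g=h-1$, extended by zero to the integers modulo $N$. Since $h\le2$, we have $|g|\le2\eta_n$, and the variation of $g$ around the cycle is at most $4\eta_n$. For $1\le|f|\le N/2$, summation by parts gives

$$|\hat g(f)|\le\frac{4\eta_n}{N|1-\omega^f|}\le\frac{\eta_n}{|f|}.$$

Hence $\Gamma\le2\eta_n(2+\ln2n)=1/2$, and Lemma 3 applies. ∎

### B. Kernels of Moderate Variation

Most kernels are far from flat, but we can cut their matrices into flat blocks. Let $V$ be the variation of $\ln\kappa$ over the support of $\kappa$.

**Theorem 5 (Variation Bound).** *Every kernel has an exact EHMM with $O(k(1+V)\ln^{7/2}k)$ edges per round. If the kernel is log-concave, then $O(k\sqrt{1+V}\,\ln^3k)$ edges suffice.*

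*Proof.* Reverse the rows of $K$ to obtain $H_k(h)$. Extending $h$ by zero, we may assume that $k$ is a power of two. Put $\eta=\eta_k$.

The dyadic block of side $n$ at position $(a,b)$ involves only the values of $h$ on the window $\{rn,\dots,(r+2)n-2\}$, where $r=a+b$. Call a window *good* if $h$ vanishes on it, or if $h$ is positive on it and $\ln h$ minus some affine function has variation at most $\eta$ there. Starting with the whole matrix, split every block with a bad window into four. This ends, because all windows are good for $n=1$.

Suppose there are at most $B$ bad windows for each $n$. Each belongs to at most $k/n$ blocks, and splitting such a block creates blocks of total side $2n$. The final blocks therefore have total side at most $k(1+2B\log_2k)$. By Corollary 4,

$$e(K)=O\big(k(1+B)\ln^{5/2}k\big).\tag{3}$$

To bound $B$, fix $n\ge2$ and the parity of $r$, so that the windows are disjoint. At most two of them straddle an end of the support. Every other bad window contributes more than $\eta$ to $V$. Hence $B\le4+2V/\eta$.

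Now let $h$ be log-concave, so that the slopes $d_s=\ln h(s)-\ln h(s+1)$ are nondecreasing. A bad window inside the support has $2n-2$ slopes. The last exceeds the first by more than $\eta/(2n)$, for otherwise subtracting the first slope would show the window to be good.

Take $p$ disjoint bad windows whose slopes are all nonnegative, numbered $l=0,\dots,p-1$ from the left. In window $l$ all slopes are at least $l\eta/(2n)$, so this window contributes at least $l\eta/2$ to $V$. Thus $\eta p(p-1)/4\le V$. The same bound holds for windows whose slopes are all nonpositive, and at most one of the disjoint windows has slopes of both signs. Hence $B=O(1+\sqrt{V/\eta})$.

Both claims now follow from (3) and Lemma 2. ∎

A fixed power law $\kappa(\delta)=(1+|\delta|)^{-p}$ has $V=O(\ln k)$, so $O(k\ln^{9/2}k)$ edges suffice. A Poisson kernel with fixed mean is log-concave with $V=O(k\ln k)$, which gives $O(k^{3/2}\ln^{7/2}k)$ edges. For a fixed Gaussian, however, $V$ is of order $k^2$ and the theorem gives no saving.

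### C. Gaussian Drift

We treat Gaussians by a recursion that has to tolerate small perturbations. For $c>0$, define

$$G(n,c)=\max\Big\{e(H_n(h))\ :\ h(s)=e^{cs^2}x(s),\ \ |\ln x(s)|\le1/n\text{ for all }s\Big\},$$

and let $G(n)=\max_cG(n,c)\le n^2$. By (2), every Gaussian kernel has $e(K)\le G(k)$, and every matrix $(e^{\gamma ij})_{0\le i,j<n}$ with $\gamma>0$ can be realised with $G(n)$ edges. The recursion stops when $c$ is small.

**Lemma 6 (Wide Gaussians).** *Fix a constant $A$. If $n\ge2$ and $cn^2\le A\ln n$, then $G(n,c)=O(n\ln^{5/2}n)$.*

*Proof.* Let $L=\lceil C_A\ln n\rceil$ for a constant $C_A$ chosen below. We may assume $n\ge L$, as this excludes only finitely many $n$. Extend $x$ by $1$ and cover the matrix by $L^2$ disjoint blocks of side $b=\lceil n/L\rceil\le2n/L$.

On each block, $\ln h(s_0+r)$ is an affine function of $r$ plus $cr^2+\ln x(s_0+r)$, where $0\le r\le2b-2$. The latter part has variation at most

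$$4cb^2+\frac{4b}{n}\le\frac{16A\ln n}{L^2}+\frac8L.$$

For large enough $C_A$ this is at most $\eta_n\le\eta_b$. Corollary 4 then gives $O(L^2b\ln^{3/2}n)=O(n\ln^{5/2}n)$ edges in total. ∎

For larger $c$ we use the transposed form of Toom–Cook multiplication [14]. That method consists of evaluation, pointwise multiplication and interpolation. If the evaluation points are positive, only the interpolation subtracts. In the transposed form it is applied to the kernel, so it can be carried out in advance, and we only need its *result* to be positive.

We achieve this by taking the evaluation points in geometric progression. This choice is suggested by the classical fact that the log-normal moments $e^{cs^2}$ are also the moments of a distribution supported on such a progression [15].

**Lemma 7 (Splitting a Gaussian).** *Let $\ell\ge1$ be an integer with $6\ell\le n$ and $c\ell^2\ge\ln n$, and put $m=\lceil n/(6\ell)\rceil$. Then*

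$$G(n,c)\le60\,\ell\,G(m)+12\,m\,G(3\ell,c).$$

*Proof.* Put $P=6\ell$, and enlarge the matrix to side $mP$ by extending $x$ by $1$. Write the indices as

$$i=aP+3\alpha\ell+u,\qquad j=bP+2\beta\ell+v,$$

where $0\le a,b<m$, $\ \alpha\in\{0,1\}$, $\ \beta\in\{0,1,2\}$, $\ 0\le u<3\ell$ and $0\le v<2\ell$. We realise the six submatrices with fixed $(\alpha,\beta)$ separately.

Fix $(\alpha,\beta)$ and put $z=a+b$ and $r=u+v-5\ell/2$. The purpose of the division into six parts is to ensure that

$$|r|\le5P/12<P/2.$$

We have $i+j=zP+r+s_0$ for a constant $s_0$. Up to scaling, the entries of the submatrix are therefore $e^{c(zP+r)^2}x_z(r)$, where $x_z(r)=x(zP+r+s_0)$.

For each $r$ we look for numbers $w_y(r)$ such that

$$e^{c(zP+r)^2}x_z(r)=\sum_{y=0}^{2m-2}e^{2cyP(zP+r)-cy^2P^2}\cdot e^{cr^2}w_y(r)\qquad\text{for }0\le z\le2m-2.\tag{4}$$

After division by $e^{c(zP+r)^2}$, this is the square linear system $x(r)=Uw(r)$ with

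$$U_{zy}=\exp\big(-c\,[(z-y)^2P^2+2(z-y)Pr]\big).$$

The diagonal entries of $U$ equal $1$. For $d=|z-y|\ge1$ we have

$$U_{zy}\le e^{-cP^2(d^2-5d/6)}\le e^{-cP^2d/6}=e^{-6c\ell^2d}\le n^{-6d}.$$

Since $n\ge6$, the row sums of $U-I$ are at most $3n^{-6}$. So $U$ is invertible, and the Neumann series gives

$$|w_y(r)-x_y(r)|\le\frac{3n^{-6}}{1-3n^{-6}}\,e^{1/n}\le5n^{-6}.$$

As $x_y(r)\ge e^{-1/6}$, it follows that $w_y(r)>4/5$ and

$$|\ln w_y(r)|\le\frac1n+7n^{-6}\le\frac2n\le\frac1{3\ell}.\tag{5}$$

We now read (4) as a product of three nonnegative matrices.

1. For each $u$, go from row $(a,u)$ to node $(y,u)$ with weight $e^{2cyP(aP+u)}$.
2. For each $y$, go from node $(y,u)$ to node $(y,v)'$ with weight $e^{-5cyP\ell-cy^2P^2}\,e^{cr^2}w_y(r)$.
3. For each $v$, go from node $(y,v)'$ to column $(b,v)$ with weight $e^{2cyP(bP+v)}$.

Stages 1 and 3 together consist of $5\ell$ blocks. Up to scaling, each is the $m\times(2m-1)$ matrix $(e^{2cP^2ay})$ or its transpose. Cutting the range of $y$ in two shows that each costs at most $2G(m)$ edges.

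Stage 2 consists of $2m-1$ blocks. Up to scaling, each has entries $e^{c(u+v)^2}w_y(u+v-5\ell/2)$. By (5), after extending $w_y$ by $1$, this is a submatrix of one of the matrices in the definition of $G(3\ell,c)$.

Each of the six parts thus costs at most $10\ell G(m)+2mG(3\ell,c)$ edges. ∎

**Theorem 8 (Gaussian Drift).** *There is an absolute constant $C$ such that every Gaussian kernel, of any mean and variance, has an exact EHMM with at most $Ck\ln^4k$ edges per round.*

*Proof.* By Lemma 2 and (2) it suffices to prove $G(n)\le Cn\ln^4n$ for $n\ge2$. We use induction on $n$. The argument below works for all $n\ge n_0$, where $n_0$ does not depend on $C$. Smaller $n$ are covered by taking $C$ large. Fix $c$.

First suppose that $\ell=\lceil n^{0.55}\rceil$ satisfies $c\ell^2\ge\ln n$. Then $\ell m=(1+o(1))\,n/6$, and Lemma 7 and the induction hypothesis give

$$G(n,c)\le\big(10\cdot0.45^4+6\cdot0.55^4+o(1)\big)\,Cn\ln^4n=(0.9591+o(1))\,Cn\ln^4n,$$

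which is as required.

Otherwise let $\ell$ be the least positive integer with $c\ell^2\ge\ln n$. Then $\ell>n^{0.55}$ and $c\ell^2\le4\ln n$. If $\ell>n/60$, then $cn^2\le14400\ln n$ and Lemma 6 applies directly.

If $\ell\le n/60$, we use Lemma 7. Now $2\le m\le n^{0.45}$ and $60\ell m\le11n$, so its first term is at most

$$11\cdot0.45^4\,Cn\ln^4n\le\tfrac12Cn\ln^4n.$$

Moreover $c(3\ell)^2\le36\ln n\le72\ln(3\ell)$. By Lemma 6 the second term is $O(n\ln^{5/2}n)$, with an absolute constant. For large $C$ this completes the induction. ∎

The network reproduces every transition probability exactly, including those of order $e^{-k^2/(2\sigma^2)}$. By (1), these matter as much for worst-case regret as the large ones.

## IV. Lower Bounds

### A. From Regret to Networks

A learner need not copy the kernel model to compete with it. It may remember more than the current expert, or change its diagram over time. We first show that over a long horizon, some round of its diagram must nevertheless contain a good copy.

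In this section all kernels are positive, and $\mu=\min_{i,j}M(i,j)$. An *approximating network* is a stochastic network realising a matrix $A$ with $M/2\le A\le3M/2$ entrywise.

**Lemma 9 (Extracting One Round).** *Let $Q$ have $E$ edges per round, and suppose that $R_T(Q)\le\mu^3(T-1)/2$ for some $T\ge2$. Then there is an approximating network with at most $2E$ edges. In particular, this holds if $Q$ has sublinear regret.*

*Proof.* Average the logarithm in (1) under $\pi$. The chain rule for the Kullback–Leibler divergence gives a time $t<T$ with

$$\mathbb E_\pi\,D\big(M(\xi_t,\cdot)\,\big\|\,Q(\xi_{t+1}=\cdot\mid\xi^t)\big)\le\mu^3/2.$$

For each $i$ we have $\pi(\xi_t=i)\ge\mu$. So there is a history $\xi^t$ ending in $i$ for which the divergence is at most $\mu^2/2$. Let $A(i,\cdot)$ be the distribution of the next expert under $Q$, given this history. By Pinsker's inequality, $|A(i,j)-M(i,j)|\le\mu/2$.

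To realise $A$, take round $t$ of $Q$ and merge the productive states of time $t+1$ that carry the same expert. Add a source for each $i$, and join it to the productive states of time $t$ that carry expert $i$. The weights are the conditional probabilities of these states given the chosen history. Each productive state receives at most one new edge and already has an outgoing edge, so at most $E$ edges are added. ∎

Fix an approximating network. For a node or edge $x$, let $p_x(i,j)$ be the fraction of $A(i,j)$ that is carried by paths through $x$. Call $x$ *heavy* for $(i,j)$ if $p_x(i,j)\ge1/(2k^2)$. Define the *cross ratio* of two pairs $(i,j)$ and $(i',j')$ as

$$\chi=\frac{\kappa(j'-i)\,\kappa(j-i')}{\kappa(j-i)\,\kappa(j'-i')}.$$

Two paths that meet can exchange their destinations. This limits the traffic through any one place.

**Lemma 10 (Crossing Paths).** *We have $p_x(i,j)\,p_x(i',j')\le9\chi$. In particular, if $x$ is heavy for both pairs, then $\chi\ge1/(36k^4)$. If the network has at most $k^2$ edges, then every pair is joined by a heavy path, that is, one whose nodes and edges are all heavy for that pair.*

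*Proof.* The weight of the paths from $i$ to $j$ through $x$ has the form $a(i)b(j)$. Hence

$$p_x(i,j)\,p_x(i',j')=\frac{a(i)b(j')\cdot a(i')b(j)}{A(i,j)A(i',j')}\le\frac{A(i,j')A(i',j)}{A(i,j)A(i',j')}\le9\chi.$$

For the last claim, the paths containing an edge that is not heavy carry at most half of $A(i,j)$. So some path has only heavy edges, and the endpoints of a heavy edge are heavy. ∎

### B. Gaussian Drift

The linear size of the geometric model cannot be matched by a Gaussian of fixed variance.

**Theorem 11 (Gaussian Lower Bound).** *An EHMM with sublinear regret with respect to a Gaussian kernel of variance $\sigma^2$ needs at least $k\ln k/(12+31\sigma)$ edges per round.*

*Proof.* Take an approximating network with $N$ edges, and a node $v$. The pairs $(i,j)$ and $(i+d,j+d)$ have cross ratio $e^{-d^2/\sigma^2}$. If $(i,j)$ maximises $p_v$ on its diagonal, Lemma 10 therefore gives $p_v(i+d,j+d)\le3e^{-d^2/(2\sigma^2)}$. Summing over $d$ and over the diagonals, we obtain

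$$\sum_{i,j}p_v(i,j)\le6k\big(1+\sigma\sqrt{2\pi}\big).$$

For fixed $i$, draw $j$ uniformly, and then draw a path from $i$ to $j$ in proportion to its weight. This path has entropy at least $\ln k$. Its entropy is at most its expected codelength under the code that spends $\ln\deg(v)$ nats at each node $v$ that it leaves, where $\deg$ is the out-degree. Averaging over $i$, and summing over the nodes $v$ that are not sinks, we get

$$\ln k\le\frac1{k^2}\sum_v\ln\deg(v)\sum_{i,j}p_v(i,j)\le\frac{6N(1+\sigma\sqrt{2\pi})}{k}.$$

The result follows from Lemma 9. ∎

### C. Very Thin Tails

One might now expect all log-concave kernels to have small diagrams. For the following one, silent states save only a constant factor.

**Theorem 12 (Doubly Exponential Tails).** *Let $\kappa(\delta)=\exp(-2^{|\delta|})$. For all large $k$, an EHMM with sublinear regret needs at least $(k^2-1)/128$ edges per round.*

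*Proof.* By Lemma 9 it suffices to show that an approximating network has $N\ge(k^2-1)/64$ edges, and we may assume $N\le k^2$. Let $c_x\ge0$ be minus the logarithm of the weight of edge $x$.

There are at least $(k^2-1)/8$ pairs with $\delta=j-i\ge k/2$. Choose a heavy path for each. Since $e^{-1}\le Z_i\le1$, the value $-\ln A(i,j)$ is within $2$ of $2^\delta$. The chosen path has weight at most $A(i,j)$. Because the network is stochastic, each of its edges has weight at least $p_x(i,j)A(i,j)\ge A(i,j)/(2k^2)$. For large $k$ it follows that

$$\sum_{x\text{ on the path}}c_x2^{-\delta}\ge\frac12,\qquad\text{and}\qquad c_x2^{-\delta}\le2\ \text{ for each $x$ on the path}.\tag{6}$$

Two pairs at distance $d\ge1$ on diagonal $\delta$ have cross ratio

$$\exp\big(2^{\delta+1}-2^{\delta+d}-2^{|\delta-d|}\big)\le\exp(-2^{\delta-1}),$$

which is less than $1/(36k^4)$ for large $k$. By Lemma 10, an edge lies on at most one chosen path for each $\delta$.

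Now sum the first inequality of (6) over all chosen paths. The terms belonging to a fixed edge are distinct members of a geometric progression with ratio $1/2$, and each is at most $2$, so they total at most $4$. Hence $4N\ge(k^2-1)/16$. ∎

### D. Unimodal Kernels

Call a kernel *unimodal* if it is nonincreasing on both sides of $0$. This is the basic assumption behind ordered experts: short jumps are at least as likely as long ones.

To find a hard unimodal kernel, we hide a random circulant pattern, as in [9], [10], on an exponential slope. The final counting step adapts the classical argument for Boolean matrices without large all-ones submatrices; see [16] and [7].

**Lemma 13 (A Hard Unimodal Kernel).** *Let $2\le W\le k/2$ be an integer, and put $\lambda=\ln(37k^4)$ and $r=\lceil3\log_2W\rceil$. There is a symmetric unimodal kernel with $V\le4W\lambda$ and $\mu\ge e^{-2W\lambda}/k$ for which every approximating network has at least $kW/(4r^4)$ edges.*

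*Proof.* We first find a set $S\subseteq\{1,\dots,W\}$ with $|S|\ge W/2$ that contains no difference set $Y-X$ with $|X|=r$ and $|Y|=r^3$.

Given such $X$ and $Y$, we can greedily pick $Y'\subseteq Y$ of size $r$ with $|Y'-X|=r^2$, because each chosen element rules out at most $r^2$ candidates. The array of differences $Y'-X$ is determined by one row and one column. So at most $W^{2r}$ sets of this form lie in $\{1,\dots,W\}$. A uniformly random $S$ contains one of them with probability at most $W^{2r}2^{-r^2}\le1/8$, while $|S|\ge W/2$ with probability at least $1/2$. Hence $S$ exists.

Let $\kappa=e^{-\lambda f}$, where

$$f(\delta)=\begin{cases}|\delta|&\text{if }|\delta|\in S,\\ |\delta|+1&\text{if }|\delta|\le W\text{ and }|\delta|\notin S,\\ 2W+1&\text{if }|\delta|>W.\end{cases}$$

The function $f$ is nondecreasing in $|\delta|$, with values in $[1,2W+1]$. This gives unimodality and the bounds on $V$ and $\mu$.

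Call $(i,j)$ *special* if $j-i\in S$. There are at least $kW/4$ special pairs. For two of them, put $\delta_1=j'-i$ and $\delta_2=j-i'$. Then

$$\delta_1+\delta_2=f(j-i)+f(j'-i')\le2W.$$

If $\delta_1\notin S$, then $f(\delta_1)+f(\delta_2)\ge\delta_1+\delta_2+1$. Indeed, either one of the two values of $f$ is $2W+1$, or else $f(\delta_1)\ge\delta_1+1$ and $f(\delta_2)\ge\delta_2$. So if $\delta_1\notin S$, the cross ratio is at most $e^{-\lambda}<1/(36k^4)$.

Take an approximating network, which we may assume has at most $k^2$ edges. For a node $v$, let $X_v$ and $Y_v$ be the sets of rows and columns of the special pairs for which $v$ is heavy. By Lemma 10 and the previous paragraph, $Y_v-X_v\subseteq S$. Hence $|X_v|<r$ or $|Y_v|<r^3$.

Follow a heavy path of a special pair, and let $v$ be the first node after the source with $|Y_v|<r^3$. Such a node exists, because the sink qualifies. Its predecessor $u$ is either the source or has $|Y_u|\ge r^3$, and in both cases $|X_u|<r$. Charge the pair to the edge $u\to v$. All pairs charged to this edge lie in $X_u\times Y_v$, so there are fewer than $r^4$ of them. ∎

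For $8\lambda\le V\le k$, take $W=\lfloor V/(4\lambda)\rfloor$. Lemmas 9 and 13 then give a kernel of variation at most $V$ for which sublinear regret requires $\Omega(kV/\ln^5k)$ edges. For smaller $V$ this bound is trivial. The first bound of Theorem 5 is thus optimal up to powers of $\ln k$.

We can now treat a finite horizon. Let $E(k,T)$ be the least $E$ such that every unimodal kernel admits an EHMM with $E$ edges per round and regret $R_T\le1$.

**Theorem 14 (The Cost of Unimodal Drift).** *There are absolute constants $c_1,c_2>0$ such that for all $k,T\ge2$,*

$$\frac{c_1\,k\min\{k,\ln T\}}{\ln^5k}\ \le\ E(k,T)\ \le\ c_2\,k\min\big\{k,\ \ln(kT)\ln^{7/2}k\big\}.$$

*Proof.* For the upper bound, $k^2$ edges always suffice. Alternatively, use the kernel $\kappa'=\kappa+\kappa(0)/(kT)$. Since $Z_i\ge\kappa(0)$, its transition matrix satisfies $M'\ge M/(1+1/T)$. By (1), its regret with respect to $\kappa$ is at most $1$. The variation of $\ln\kappa'$ is at most $2\ln(1+kT)$, so Theorem 5 gives the bound.

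For the lower bound, put

$$W=\min\left\{\Big\lfloor\frac k2\Big\rfloor,\ \Big\lfloor\frac{\ln((T-1)/2)-3\ln k}{6\lambda}\Big\rfloor\right\}.$$

If $W\ge2$, the kernel of Lemma 13 has $\mu^3(T-1)/2\ge1$. Lemma 9 then gives $E(k,T)\ge kW/(8r^4)$, and $W=\Omega(\min\{k,\ln T/\ln k\})$.

If $W<2$, then $k\le3$ or $\ln T=O(\ln k)$, so it suffices to show $E(k,T)\ge k$. This holds because finite regret requires a productive state for every expert at time $1$, each with an outgoing edge. ∎

For comparison, the obvious approximation of a unimodal kernel by a staircase of boxes takes steps of relative height $1/T$. Its cost is polynomial in $T$ until it reaches $k^2$. In Theorem 14 the dependence on $T$ is logarithmic.

## V. Extensions

### A. Interpolations and Grids

An exact diagram leaves the prior unchanged, so every regret bound for a kernel model holds equally for its fast version. Our networks can also supply the switching dynamics in the interpolation construction of [1]. For experts on a $d$-dimensional grid with a product of Gaussian kernels, one can apply Theorem 8 along each axis in turn. With $k$ experts in total, this takes $O(dk\ln^4k)$ edges.

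### B. Subtraction-Free Polynomial Evaluation

By (2), the Vandermonde matrix $(q^{ij})_{0\le i,j<k}$ has a network of size $O(k\ln^4k)$ for every real $q>1$. Reversing the columns and scaling gives the same for $0<q<1$. Hence a polynomial with $k$ coefficients can be evaluated on a fixed positive geometric progression of length $k$ with $O(k\ln^4k)$ additions and multiplications by precomputed positive constants.

### C. Rounding Errors

A network never subtracts, so on nonnegative inputs it is accurate in every coordinate. Suppose it has $N$ edges, and that every weight and every arithmetic operation is correct up to a factor $e^{\pm\varepsilon}$. The contribution of a path is affected by at most $3N$ such factors, so every output, however small, is correct up to a factor $e^{\pm3N\varepsilon}$. The usual error guarantee for the Fast Fourier Transform is only relative to the norm of the whole vector.

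## VI. Conclusion

Small diagrams do not require memoryless kernels. Gaussian and power law drift can be drawn exactly with a nearly linear number of edges. Every unimodal kernel can be matched to within one nat at nearly linear cost, over any horizon polynomial in $k$. There are limits as well: over exponentially long horizons some unimodal kernels need almost $k^2$ edges, and for doubly exponential tails silent states save only a constant factor.

These results concern the expressive power of the diagrams. We have not optimised the constants, and we do not claim that the constructions outrun signed methods in practice. Two gaps remain. For a fixed Gaussian the right number of edges lies between $k\ln k$ and $k\ln^4k$, and we do not know whether the factor $\sqrt V$ for log-concave kernels can be improved, even for the Poisson kernel.
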